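# Identifying Finite Extensive Forms from Equilibrium and No-Regret Play under Varying Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite extensive forms of perfect recall whose order of moves and information structure are unknown. Each complete play, including Nature's moves, leaves a distinct recorded outcome, and payoffs may be any function of that outcome. The first part of the paper shows that if two forms share even one Nash equilibrium distribution for every payoff function, they have the same reduced normal form. Payoff variation therefore identifies the reduced normal form however equilibria are selected or pooled. Under logit play without pooling, finitely many random and arbitrarily small bonuses suffice, even when baseline payoffs are unknown. The second part assumes only that players have no regret. Two forms then remain indistinguishable exactly when they agree on Nature's weights and on all *conflict sets* with at most two players. For games without Nature in which each player moves once, in a fixed order and from a fixed action set, we bound the number of payoff experiments needed under Nash play. With binary actions the bounds match up to a squared logarithmic factor.

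Keywords: causality, information structure, extensive form game, identification, equilibrium selection, no-regret learning

## 1 Introduction

This paper asks whether the rules of a game can be recovered from the behavior of rational players. An observer records the outcome of each play but does not see who moved when or who knew what. Penalva-Zuasti and Ryall (2003), hereafter PR, study this problem when any behavior strategy may be used. They find large classes of games that cannot be told apart. By their Corollary 3, for instance, all outcome compatible games of perfect information look alike. They mention the alternative of admitting only equilibrium strategies (their Section 3.3), and they warn that their method does not survive correlated play (their footnote 7). We take up both questions.

Equilibrium alone restricts nothing, since indifferent players may do anything. Its content lies in how behavior responds to payoffs, which may vary across markets or be set by an experimenter. The obstacle is multiplicity. An observer who does not know how equilibria are selected can be sure of separating two games only at payoffs for which they have *no* equilibrium distribution in common. This is demanding. Giving players more information preserves every pure equilibrium outcome (Dubey and Shubik, 1981), and threats off the path of play can stand in for information that a player lacks.

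Throughout, we consider finite forms of perfect recall in which different plays have different recorded outcomes, and we let payoffs depend freely on the outcome. Our main result, Proposition 1, is that multiplicity then conceals nothing. Whenever two forms have different reduced normal forms, there is an open set of payoffs at which even the convex hulls of their Nash distributions are disjoint. This holds for any number of players, any information partitions and any moves by Nature, and the order of moves may depend on the history. Thompson (1952) described transformations of a tree that leave its strategic content intact. Proposition 1 is a converse: no transformation that changes the reduced normal form preserves even one equilibrium at all payoffs.

The second part of the paper drops equilibrium and independence. Players need only have no regret, which they can achieve without knowing their opponents' information. Identification can now fail, and we determine exactly when. The *conflict set* of two outcomes consists of the players who have no single strategy consistent with both. Nash play reveals all conflict sets. No-regret play is guaranteed to reveal precisely those with at most two members, together with Nature's weights (Proposition 3).

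Section 2 gives examples and Section 3 sets out the model. Section 4 treats Nash and logit play. Section 5 treats no-regret play and then counts the experiments needed in a simple class of games. Section 6 discusses earlier work and the limits of the results. Proofs are in Appendix A.

## 2 Examples and Intuition

Consider two departments, each choosing 0 or 1, and a manager who does not know whether one observes the other. PR show that the two sequential orders generate the same distributions. Now let the manager pay one department for matching and the other for mismatching. In every equilibrium a follower wins with certainty, while under simultaneous moves each wins half the time. One experiment settles the matter.

With three players this idea can fail. Suppose that 2 sees 1 and 3 sees 2, and we ask whether 3 also sees 1. Pay 2 for choosing 0, pay 3 for matching 1, and pay 1 for not being matched. In both forms it is an equilibrium for 1 to choose 0 while 2 copies 1 and 3 copies 2. Player 2 would pass on the news of a deviation, but she never has to. The remedy is to reward player 1 as well whenever 2 chooses 1.

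Finally, let three players choose 0 or 1 simultaneously, after which an auditor takes a binary action. In $\Gamma$ the auditor sees all three choices. In $\Gamma'$ she does too, except that she confuses 000 with 111. Let 1 want to match 2, let 2 want to match 3, and let 3 want to mismatch 1. The only equilibrium among them is uniform mixing (Jordan, 1993). If the auditor is paid for telling 000 from 111, she never errs in $\Gamma$ and errs with probability $1/8$ in $\Gamma'$.

Correlation defeats this test. No profile is within one move of both 000 and 111. A device can therefore give the confused auditor a strategy that is correct at the realized profile and after every unilateral deviation. Proposition 3 shows that no other payoffs do better.

The last example also shows what Proposition 1 requires. We must make two prescribed outcomes occur in *every* equilibrium of an arbitrary tree. In a tree, many strategy profiles lead to the same outcome, so payoffs cannot be assigned cell by cell as in Jordan's game.

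## 3 The model

### 3.1 Extensive forms

Fix players $N=\{1,\dots,n\}$ and a finite set $Z$ of outcomes. In PR, the outcomes are action profiles. A *form* $\Gamma$ is a finite extensive form of perfect recall whose terminal nodes are labelled bijectively by $Z$. Nature may move, with strictly positive probabilities. For a node or outcome $x$, the *weight* $c(x)$ is the product of Nature's probabilities on the path to $x$. We write $c=c'$ when two forms give every outcome the same weight.

Pure strategies are written $s_i\in S_i$ in $\Gamma$ and $t_i\in S_i'$ in a second form $\Gamma'$. A node is *consistent* with $s_i$ if every move of $i$ on the path to it follows $s_i$. Let $Z(s_i)$ be the set of outcomes consistent with $s_i$. For $C\subseteq N$, put $Z(s_{-C})=\bigcap_{i\notin C}Z(s_i)$, and write $Z(s)$ when $C$ is empty. The profile $s$ induces the distribution

$$m_s(z)=\begin{cases}c(z)&z\in Z(s),\\0&\text{otherwise.}\end{cases}\tag{1}$$

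### 3.2 Empirical distributions of rational play

A payoff profile is any $u\in\mathbb R^{N\times Z}$, and $u_i(m)$ denotes the expectation of $u_i$ under $m$. A distribution $\mu$ on pure profiles has *empirical distribution* $m_\mu=\sum_s\mu(s)m_s$. It is an *$\varepsilon$-coarse correlated equilibrium* if

$$\sum_s\mu(s)\,u_i(m_{\tilde s_i,s_{-i}})\le u_i(m_\mu)+\varepsilon\qquad\text{for all } i \text{ and }\tilde s_i\in S_i .$$

It is an *$\varepsilon$-Nash equilibrium* if it is also a product measure.

Let $CC^\varepsilon_\Gamma(u)$ be the set of empirical distributions of the first kind. Let $NE^\varepsilon_\Gamma(u)$ be the *convex hull* of those of the second kind, so that the data may pool different equilibria. We omit $\varepsilon$ when it is zero. These sets are nonempty, compact and convex, and $NE^\varepsilon_\Gamma(u)\subseteq CC^\varepsilon_\Gamma(u)$.

### 3.3 Indistinguishability

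**Definition 1** *Two forms are* Nash indistinguishable *if $NE_\Gamma(u)\cap NE_{\Gamma'}(u)\neq\emptyset$ for every $u$. They are* regret indistinguishable *if $CC_\Gamma(u)\cap CC_{\Gamma'}(u)\neq\emptyset$ for every $u$.*

Thus, under some selection of equilibria, no payoff experiment rules out either form. The definition gives no reason to expect either relation to be transitive.

Call two strategies of a player duplicates if they induce the same distribution against every profile of her opponents. Two forms are *strategically equivalent*, or have the same reduced normal form, if, once duplicates are identified, there are bijections $S_i\to S_i'$ that preserve the distribution of every pure profile.

## 4 Assessing a game from equilibrium play

### 4.1 Conflict sets

**Definition 2** *The* conflict set *$K(y,z)$ of two outcomes consists of the players who have an information set that both paths meet and at which the paths take different actions. Two forms* agree to order $q$ *if $c=c'$ and, for all $y,z\in Z$ and all $C\subseteq N$ with $|C|\le q$,*

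$$K(y,z)\subseteq C\iff K'(y,z)\subseteq C .$$

The displayed condition says that the two conflict sets coincide whenever either has at most $q$ members. In the auditor example, the conflict sets differ only when the auditor takes different actions after 000 and 111. They are then $\{1,2,3\}$ and $\{1,2,3,4\}$. The two forms agree to order two but not to order three.

Let $\mathcal F_C$ be the family of all sets $Z(s_{-C})$.

**Lemma 1** *(i) The members of $\mathcal F_C$ are the maximal sets $Y\subseteq Z$ such that $K(y,z)\subseteq C$ for all $y,z\in Y$. (ii) Two forms agree to order $q$ if and only if $c=c'$ and $\mathcal F_C=\mathcal F'_C$ whenever $|C|\le q$. (iii) They are strategically equivalent if and only if $c=c'$ and $K=K'$.*

### 4.2 Nash indistinguishability

**Proposition 1** *For any two forms, the following are equivalent.*

1. *$\Gamma$ and $\Gamma'$ are strategically equivalent.*
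2. *$NE_\Gamma(u)=NE_{\Gamma'}(u)$ for every $u$.*
3. *$NE_\Gamma(u)\cap NE_{\Gamma'}(u)\ne\emptyset$ for every $u$ in a dense set.*

*If these fail, there are $u$ and $\varepsilon>0$ such that $NE^\varepsilon_\Gamma(u)$ and $NE^\varepsilon_{\Gamma'}(u)$ are disjoint.*

Nash indistinguishability is therefore strategic equivalence. In particular, PR's imitation order collapses when it is restricted to equilibria at common payoffs: one form reproduces the equilibria of another only if the two are equivalent. If payoffs are observed and drawn from a distribution with full support, any inequivalent form is contradicted with positive probability, whatever the selection rule.

The last sentence of the proposition frees an experimenter from knowing the players' own preferences. Suppose that she adds $\lambda u$ to unknown payoffs lying in $[0,1]$. Every equilibrium is then a $(1/\lambda)$-Nash equilibrium for $u$. Large stakes separate the two forms even if each hypothesis may choose its own unknown payoffs.

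The proof locates a smallest conflict set on which the forms disagree. Its members are placed in a game whose equilibria all reach both outcomes. The remaining players are paid to follow instructions that they can carry out in one form but not in the other.

### 4.3 Small incentives and noisy play

When choices are noisy, neither careful design nor large stakes is needed. Given payoffs $v$, a *logit equilibrium* (McKelvey and Palfrey, 1998) is a completely mixed behavior profile $\theta$ such that, for every information set $I$ of every player $i$ and all actions $a,b$ at $I$,

$$\log\frac{\theta(a\mid I)}{\theta(b\mid I)}=E_\theta[v_i\mid I,a]-E_\theta[v_i\mid I,b].\tag{2}$$

Let $v_i=w_i+\lambda_iu_i$. The bonus $u$ is observed. The baseline $w$, the sensitivities $\lambda_i>0$ and Nature's probabilities are not.

**Proposition 2** *Fix $\Gamma$, $w$ and $\lambda$, and let $J=(n+1)(|Z|+1)$. For Lebesgue-almost every list of bonuses $(u^1,\dots,u^J)$, the following holds for all $\Gamma'$, $w'$ and $\lambda'$. If $(\Gamma,w+\lambda u^\ell)$ and $(\Gamma',w'+\lambda'u^\ell)$ have logit equilibria with the same empirical distribution for each $\ell$, then $\Gamma'$ is strategically equivalent to $\Gamma$.*

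The bonuses may be drawn from an arbitrarily small ball. Selection is again unrestricted, but here each bonus must produce a single equilibrium rather than a pool.

## 5 Assessing a game from the play of learners

### 5.1 Regret indistinguishability

Suppose that the game is repeated and each player's average regret against her fixed strategies vanishes. The frequency of outcomes then approaches $CC_\Gamma(u)$ (see Hannan, 1957, and Moulin and Vial, 1978). Conditional independence is of no help here. In a form without Nature, every distribution on $Z$ is $m_\mu$ for some $\mu$.

**Proposition 3** *Two forms are regret indistinguishable if and only if they agree to order two. If they do not, there are $u$ and $\varepsilon>0$ such that $CC^\varepsilon_\Gamma(u)$ and $CC^\varepsilon_{\Gamma'}(u)$ are disjoint.*

The number two has a simple source. Regret involves the realized play and the plays reached by unilateral deviations. Any two of these differ in the strategies of at most two players.

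**Corollary 1** *Regret indistinguishability is an equivalence relation. With at most three players it coincides with strategic equivalence. With four players it need not.*

For the second claim, take $C=N\setminus\{i\}$ in Definition 2. The auditor example gives the third.

### 5.2 Testing for influence

Call a form *simple* if Nature is absent, each player moves once in a fixed order, and $Z=A=\prod_iA_i$ with $|A_i|\ge2$. Information partitions remain arbitrary. Write $a\sim_ja'$ if the profiles $a$ and $a'$ put $j$ at the same information set. Draw an arrow $i\to j$ if $a\not\sim_ja'$ for some profiles that differ only in coordinate $i$. When each predecessor is observed exactly or not at all, this graph is PR's influence opportunity diagram.

**Proposition 4** *Let $i\neq j$, and let $a,a'\in A$ differ only in coordinate $i$. There are payoffs and an event, depending only on $(i,j,a,a')$, with the following property. In every coarse correlated equilibrium of every simple form on $A$, the event has probability $1$ if $a\not\sim_ja'$ and at most $1/2$ if $a\sim_ja'$.*

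For simple forms of exact information, $n(n-1)$ experiments fixed in advance thus recover every arrow and its direction from no-regret play.

### 5.3 The number of experiments

Arbitrary partitions are harder to learn, and by Corollary 1 we must return to Nash play to learn them fully. Let an *experiment* choose $u$ and return, exactly, an arbitrary element of $NE_\Gamma(u)$.

**Proposition 5** *An unknown simple form on $A$ can be determined up to strategic equivalence by at most $|A|^2$ adaptively chosen experiments. If $n\ge2$ and all actions are binary, every deterministic procedure needs at least $|A|^2/(8n^2)$ experiments in the worst case.*

## 6 Discussion

That strategic equivalence preserves Nash outcomes is classical. Thompson (1952), Elmes and Reny (1994), and Battigalli, Leonetti and Maccheroni (2020) describe such equivalences by transformations of the tree. For two players without Nature, the converse follows from win–lose payoffs, which reveal the sets of outcomes each player can force. Such sets are a standard tool in the theory of game forms (Gurvich, 1982). With more players this argument breaks down, because a player's opponents may fail to coordinate against her. We know of no earlier converse for general forms, and no earlier counterpart of Proposition 3.

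When all behavior strategies are admitted, Penalva and Ryall (2008) develop PR's independence criteria further. The same problem appears in statistics as the equivalence of staged trees (Görgen and Smith, 2018), for which Duarte, Marigliano and Sturmfels (2021) give a complete algebraic criterion. That equivalence is coarser than strategic equivalence, since it cannot separate leader from follower.

Gossner (2000), Pęski (2008), and Lehrer, Rosenberg and Shmaya (2013) also compare information structures across payoff functions. They treat exogenous signals received before a simultaneous move, and they compare equilibrium sets or zero-sum values. Here information concerns other players' actions, and a single common equilibrium must be excluded. In econometrics, Kashaev and Salcedo (2021) ask when solution concepts can be told apart, and Nekipelov, Syrgkanis and Tardos (2015) infer payoffs from no-regret play in a known mechanism.

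Several of our tools have precedents. Singling out the first player to disobey recalls Abreu and Matsushima (1992). V. L. Kreps (1981) constructs games with a unique, completely mixed equilibrium when the entries of the normal form can be chosen freely. Our Lemma 5 uses only the payoffs available along two paths of a tree. The dimension count behind Proposition 2 is in the tradition of D. M. Kreps and Wilson (1982).

The results have limits. All moves must be recorded: an unrecorded message can change the reduced normal form while leaving intact the equilibria that ignore it. Payoff variation must range over functions of the whole outcome, and we do not treat shifters that affect only a player's own action. The separating events in Proposition 1 can be rare. Finally, Aumann's correlated equilibrium lies between our two solution concepts. Agreement to order two is necessary for two forms always to share a correlated equilibrium distribution, but we have not determined the exact condition.

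## A Proofs

### A.1 Lemma 1

(i) Any two outcomes in $Z(s_{-C})$ have their conflict set in $C$. Conversely, suppose $Y$ has this property. At each information set of a player outside $C$, all paths of $Y$ that meet it take the same action. Choosing these actions gives $s_{-C}$ with $Y\subseteq Z(s_{-C})$.

It remains to see that $Z(s_{-C})$ is maximal. If $z$ lies outside it, take the first node on the path to $z$ at which some $i\notin C$ departs from $s_i$. Following $s_{-C}$ from that node gives $y\in Z(s_{-C})$ with $i\in K(y,z)$.

(ii) By (i), the relation $K(y,z)\subseteq C$ determines $\mathcal F_C$. Conversely, this relation holds exactly when some member of $\mathcal F_C$ contains both outcomes.

(iii) The set $Z(s_i)$ is the union over $s_{-i}$ of the supports of $m_s$. Hence, by (1), two strategies are duplicates exactly when these sets are equal. Every outcome lies in some $Z(s)$. So strategic equivalence holds exactly when $c=c'$ and the families $\{Z(s_i)\}$ and $\{Z(t_i)\}$ coincide for every $i$. Apply the argument for (ii) with $C=N\setminus\{i\}$. ∎

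### A.2 Preliminary results

We often use a consequence of Lemma 1(i): no member of $\mathcal F_C$ properly contains another.

A *plan* for player $i$ chooses an action at each of her nodes in the tree of $\Gamma$, without regard to information sets. Plans are the strategies of the perfect-information version of that tree. Our notation and Lemma 1(i) therefore apply to them in that version.

**Lemma 2** *If $\Gamma$ and $\Gamma'$ agree to order one, then for each $t_i\in S_i'$ there is a plan whose set of consistent outcomes is $Z(t_i)$.*

*Proof.* For a node $x$ of $\Gamma$, let $R(x)$ be the nonempty set of profiles $t$ such that $Z(t)$ contains an outcome below $x$. Each $Z(t)$ equals some $Z(s)$. Thus a profile in $R(x)$ belongs to $R(xa)$ for every action $a$ if Nature moves at $x$, and for exactly one $a$ otherwise.

Working down from the root, we define the plans and show that $R(x)=\prod_iR_i(x)$, where $R_i(x)$ consists of the $t_i$ whose plans are consistent with $x$. This is clear at the root and is preserved at Nature's nodes.

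Let $k$ move at $x$, and let $t,\tilde t\in R(x)$ differ only in a coordinate $\ell\ne k$. Both $Z(t)$ and $Z(\tilde t)$ lie in $Z(t_{-\ell})$. This set belongs to $\mathcal F_{\{\ell\}}$, so it meets at most one branch at $x$. Hence $t$ and $\tilde t$ select the same action at $x$. Since $R(x)$ is a product, that action depends only on $t_k$. Let it be the action of the plan of $t_k$ when $t_k\in R_k(x)$, and choose arbitrarily otherwise. This completes the induction.

At a terminal node, $R(z)=\prod_i\{t_i:z\in Z(t_i)\}$. Equal nonempty products have equal factors, which proves the lemma. ∎

Whenever the forms agree to order one, we regard the strategies of $\Gamma'$ as plans. Since $c=c'$, playing these plans on the tree of $\Gamma$ gives the correct distributions.

**Lemma 3** *Suppose that the forms agree to order $q\ge1$ and that $|C|\le q$. If $r_k\in S_k\cup S_k'$ for each $k\notin C$, then $Z(r_{-C})\in\mathcal F_C$.*

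*Proof.* We claim that for any two nodes $x,x'$ consistent with $r_{-C}$, some member of $\mathcal F_C$ contains an outcome below each. We use induction on the sum of their depths. The claim is trivial if both are the root. Otherwise, say $x$ has parent $x^-$, and take a member $Y$ that serves for $x^-$ and $x'$.

If Nature or a member of $C$ moves at $x^-$, then $Y$ still serves. Suppose that $k\notin C$ moves there. If $r_k\in S_k$, write $Y=Z(s_{-C})$ and replace $s_k$ by $r_k$. All the resulting strategies are consistent with $x$ and $x'$, so they give the required member. If $r_k\in S_k'$, write $Y=Z(t_{-C})$ and replace $t_k$ by $r_k$, using $\mathcal F_C=\mathcal F_C'$.

Applied to terminal nodes, the claim and Lemma 1(i) give $Z(r_{-C})\subseteq Z(s_{-C})$ for some $s_{-C}$. Both sets are generated by plans of the same players, so they are equal. ∎

**Lemma 4** *Regret indistinguishable forms agree to order two.*

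*Proof.* Choose $\delta>0$ such that $\delta\le c(z)/|S_i|$ and $\delta\le c'(z)/|S_i'|$ for all $z$ and $i$, and choose $H>n/\delta$. In either form, a player who picks a pure strategy uniformly reaches any given outcome that her opponents allow with probability at least $\delta$. Note also that an empirical distribution of $\Gamma$ concentrated on $Z(s)$ equals $m_s$, by maximality.

*Order zero.* Fix $s$, and let $u_i$ be the indicator of $Z(s_i)$. Each player can secure $1$ in $\Gamma$, so $CC_\Gamma(u)=\{m_s\}$. Hence $m_s$ is an empirical distribution of $\Gamma'$, and $Z(s)$ contains some $Z(t)$. By symmetry, each $Z(t)$ contains some $Z(\tilde s)$. Maximality gives $\mathcal F_\emptyset=\mathcal F'_\emptyset$. It follows that $m_s=m_t$ when $Z(s)=Z(t)$, and so $c=c'$.

*Order one.* Fix $s$ and $j$. Keep the same payoffs for $k\ne j$. Give $j$ the payoff $1$ on $Z(s)$, $0$ on $Z(s_{-j})\setminus Z(s)$, and $H$ elsewhere. In $\Gamma$, every coarse correlated equilibrium stays in $Z(s_{-j})$, and $j$ secures at least $1$ with $s_j$. Thus $CC_\Gamma(u)=\{m_s\}$.

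Let $\mu'$ be a coarse correlated equilibrium of $\Gamma'$ with this distribution. If every $t$ in its support had $Z(t_{-j})\not\subseteq Z(s_{-j})$, the uniform deviation would give $j$ at least $H\delta>1$. So each member of $\mathcal F_{\{j\}}$ contains a member of $\mathcal F'_{\{j\}}$. Symmetry and maximality make the families equal.

*Order two.* Let $K(y,z)\subseteq\{i,j\}$ with $i\ne j$. Choose $s_j$ consistent with $y$, $s_i$ consistent with $z$, and every other $s_k$ consistent with both. Then $y\in Z(s_{-i})$ and $z\in Z(s_{-j})$. Assign payoffs according to who departs from $s$ along the path in $\Gamma$:

- a player who never departs receives $0$;
- a player who is the only one to depart receives $-1$;
- if several players depart, the first receives $H$ and each of the others receives $-H-1$.

Every player can secure $0$ in $\Gamma$, and total payoffs are negative outside $Z(s)$. Again $CC_\Gamma(u)=\{m_s\}$.

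Let $\mu'$ be a coarse correlated equilibrium of $\Gamma'$ with this distribution. Each $t$ in its support has $Z(t)=Z(s)$. Its plans, given by Lemma 2, therefore follow $s$ along all paths to $Z(s)$. A player $\ell$ who deviates alone from $t$ is the first to depart from $s$, if anyone does. She receives at least $-1$, and she receives $H$ outside $Z(s_{-\ell})$.

Suppose every $t$ in the support had some $\ell$ with $Z(t_{-\ell})\not\subseteq Z(s_{-\ell})$. For one $\ell$ this would have probability at least $1/n$. Her uniform deviation would then yield at least $H\delta/n-1>0$, a contradiction.

By maximality, some $t$ therefore has $Z(t_{-\ell})=Z(s_{-\ell})$ for all $\ell$. For $k\notin\{i,j\}$, the strategy $t_k$ is consistent with both $y$ and $z$. Thus $K'(y,z)\subseteq\{i,j\}$. The reverse implication is symmetric. ∎

**Lemma 5** *Let players $1,\dots,q$, with $q\ge2$, each choose $0$ or $1$, and let $x_k$ be the probability that $k$ chooses $1$. Let $\prec$ be any linear order on these players, and put*

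$$L=8q,\qquad \alpha_k=\prod_{\ell<k}(1-x_\ell),\qquad\beta_k=\prod_{\ell\prec k}x_\ell .$$

*Suppose that expected payoffs are*

$$\pi_1=\tfrac12x_1-x_1x_2\cdots x_q,\qquad \pi_k=\beta_kx_k+L^{k-1}\alpha_k(1-x_k)\quad(k\ge2).$$

*Then every Nash equilibrium has $0<x_k<1$ for all $k$.*

*Proof.* Put $P=x_2\cdots x_q$. The advantage of action 1 is $D_1=\frac12-P$ for player 1 and $D_k=\beta_k-L^{k-1}\alpha_k$ for $k\ge2$.

If $x_1=1$, then $\alpha_k=0$ for all $k\ge2$. Induction along $\prec$ gives $x_k=1$ for every $k$. Then $D_1<0$, a contradiction.

Hence $x_1<1$, so $D_1\le0$ and $P\ge\frac12$. For $k\ge2$ we then have $x_k>0$, and therefore

$$L^{k-1}\alpha_k\le\beta_k\le1.\tag{3}$$

The case $k=2$ gives $x_1\ge1-1/L\ge\frac12$. Player 1 thus mixes, so $P=\frac12$. Moreover, $\beta_k\ge x_1P\ge\frac14$ for every $k$.

If $k\ge2$ and $x_k<1$, then $D_k=0$, so

$$L^{k-1}\alpha_k\ge\tfrac14.\tag{4}$$

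If also $k<q$, then (3) for $k+1$ and (4) give $1\ge L^k\alpha_k(1-x_k)\ge L(1-x_k)/4$. Thus $1-x_k\le1/(2q)$ for all $2\le k<q$, and

$$x_2\cdots x_{q-1}\ge1-\frac{q-2}{2q}>\frac12 .$$

Since $P=\frac12$, we must have $x_q<1$. By (4), $\alpha_q>0$, so all the other $x_k$ are below one as well. ∎

**Lemma 6** *Suppose that $C=K(z^0,z^1)$ has $q\ge2$ members. There are payoffs $u$ and a set $Y\subseteq Z$, depending only on $\Gamma$, $z^0$ and $z^1$, with the following properties.*

*(i) Every Nash equilibrium of $\Gamma$ is concentrated on $Y$.*

*(ii) Let $\Gamma'$ agree with $\Gamma$ to order $q-1$; the case $\Gamma'=\Gamma$ is allowed. If a Nash equilibrium of $\Gamma'$ is concentrated on $Y$, then it gives positive probability to both $z^0$ and $z^1$, and $K'(z^0,z^1)\subseteq C$.*

*Proof.*

1. *Permitted actions.* Each $k\in C$ has an information set $I_k$ at which the two paths take different actions. It is unique, because by perfect recall she can tell the paths apart afterwards. Call these actions $0$ and $1$, and *permit* both.

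   At every other information set permit exactly one action, namely the one taken by $z^0$ or $z^1$ if either path meets the set. This defines one strategy $s_j$ for each $j\notin C$ and two strategies $s_k^0,s_k^1$ for each $k\in C$. A move that is not permitted is a *foul*. Let $Y$ be the set of outcomes without fouls.

2. *Payoffs.* Number the members of $C$ in the order in which the path to $z^0$ meets the sets $I_k$. Let $\prec$ be the corresponding order for $z^1$. Let $e_k^b$ be the node of $I_k$ on the path to $z^b$. Suppose that outsiders use $s_{-C}$ and each $k\in C$ independently uses $s_k^1$ with probability $x_k$ and $s_k^0$ otherwise. Then $e^0_k$ and $e^1_k$ are reached with probabilities $c(e_k^0)\alpha_k$ and $c(e_k^1)\beta_k$.

   On $Y$, define payoffs by adding the following terms. Player 1 receives $1/(2c(e_1^0))$ for choosing $1$ at $e_1^0$, and $-1/c(z^1)$ if the outcome is $z^1$. A member $k\ge2$ receives $1/c(e_k^1)$ for choosing $1$ at $e_k^1$, and $L^{k-1}/c(e_k^0)$ for choosing $0$ at $e_k^0$. Outsiders receive $0$. The permitted strategies then form the game of Lemma 5.

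   Let $H$ exceed the absolute value of every payoff on $Y$. Outside $Y$, the first player to foul receives $-H$ and everyone else receives $H$.

3. *Proof of (i).* Suppose that some player is the first to foul with positive probability. Modify each of her pure strategies by replacing every foul with a permitted action. Fix the choices of Nature and her opponents. Her payoff is unchanged unless she was the first to foul, in which case it rises strictly. This contradicts equilibrium.

4. *Strategies of $\Gamma'$.* Let $k\in C$ and $t_k\in S_k'$. By Lemma 3, $Z(t_k,s_{-C})\in\mathcal F_{C\setminus\{k\}}$. The plan $t_k$ therefore takes one and the same action at all nodes of $I_k$ consistent with $(t_k,s_{-C})$. Put $b_k(t_k)=1$ if there are such nodes and that action is $1$. Put $b_k(t_k)=0$ otherwise. Until a foul occurs, the play of any profile $t$ coincides with the play of the permitted profile with bits $b_k(t_k)$.

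   Conversely, $Z(s_k^b,s_{-C})$ belongs to $\mathcal F_{C\setminus\{k\}}=\mathcal F'_{C\setminus\{k\}}$. It is thus contained in $Z(t_k^b)$ for some $t_k^b\in S_k'$. This plan follows $s_k^b$ at every node consistent with $(s_k^b,s_{-C})$.

5. *Proof of (ii).* Take a Nash equilibrium of $\Gamma'$ concentrated on $Y$. The bits $b_k(t_k)$ are independent; let $x$ be their vector of means. No foul occurs, so the empirical distribution is that of the permitted strategies mixed according to $x$. Player $k\in C$ earns $\pi_k(x)$.

   Suppose she deviates to $t_k^b$. Play then follows the permitted profile with her bit replaced by $b$, unless another player fouls first. Such a foul gives her the highest possible payoff, $H$. The deviation therefore earns at least $\pi_k(b,x_{-k})$. It follows that $x$ is an equilibrium of the game in Lemma 5. Both $z^0$ and $z^1$ thus have positive probability.

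   Finally, let $j\notin C$ and let $t_j$ be in the support of her strategy. Her opponents' strategies are consistent with $z^b$ with positive probability. If $t_j$ left the path to $z^b$, independence would give a foul with positive probability. So $t_j$ is consistent with both $z^0$ and $z^1$, and $j\notin K'(z^0,z^1)$. ∎

### A.3 Proposition 1

Clearly 1 implies 2, and 2 implies 3. Suppose that the forms are not strategically equivalent. We first find $u$ for which $NE_\Gamma(u)$ and $NE_{\Gamma'}(u)$ are disjoint.

If the forms do not agree to order two, Lemma 4 supplies such a $u$. Otherwise, by Lemma 1(iii), there is a least order $q\ge3$ to which they fail to agree. After exchanging the forms if necessary, there are $z^0,z^1$ and $C$ with $|C|=q$ such that $K(z^0,z^1)\subseteq C$ and $K'(z^0,z^1)\not\subseteq C$. Agreement to order $q-1$ forces $K(z^0,z^1)=C$.

Take $u$ and $Y$ from Lemma 6. Every equilibrium of $\Gamma$ gives $Y$ probability one, and every equilibrium of $\Gamma'$ gives it probability less than one. The convex hulls are therefore disjoint.

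The two hulls are compact, so they lie a positive distance apart. As $\varepsilon\downarrow0$, the compact sets of $\varepsilon$-equilibria decrease to the sets of exact equilibria. For small $\varepsilon$, their empirical distributions lie in disjoint convex neighborhoods of the two hulls. This proves the last assertion.

An equilibrium for payoffs within $\varepsilon/2$ of $u$ in the supremum norm is an $\varepsilon$-equilibrium for $u$. The hulls are thus disjoint on an open set of payoffs, and 3 fails. ∎

### A.4 Proposition 2

Choose a reference action $a_I$ at each information set. For a full-support distribution $p$ on $Z$ and $a\ne a_I$, put

$$g_{I,a}(p)=p(\cdot\mid I,a)-p(\cdot\mid I,a_I)\in\mathbb R^Z.$$

Let $V_i(p)$ be the span of these vectors over the information sets of $i$. Let $d_i$ be their number, and put $d=\sum_i d_i$. Thus $d$ is the dimension of the space of behavior profiles. When $p=m_\theta$, condition (2) consists of the $d$ equations

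$$\langle g_{I,a}(p),u_i\rangle=\lambda_i^{-1}\Big(\log\frac{p(I,a)}{p(I,a_I)}-\langle g_{I,a}(p),w_i\rangle\Big).\tag{5}$$

1. *The equations are independent in $u$.* Moving probability from $a_I$ to $a$ changes $m_\theta$ at the rate $p(I)g_{I,a}(p)$. The map $\theta\mapsto m_\theta$ has the smooth left inverse $\theta(a\mid I)=p(I,a)/p(I)$. Its partial derivatives are therefore linearly independent.

2. *The spaces $V_i(p)$ determine the form.* We use the sequence form (von Stengel, 1996). Under perfect recall, the realization plans of $i$'s strategies are exactly the nonnegative solutions of

   $$\rho(\emptyset)=1,\qquad\sum_a\rho(\sigma_Ia)=\rho(\sigma_I)\quad\text{for each } I,$$

   where $\sigma_I$ is her own sequence of choices leading to $I$. The solutions form an affine space of dimension $d_i$.

   Let $\sigma_i(z)$ be her sequence on the path to $z$, and let $r_i(z)>0$ be its probability under $\theta_i$. Against $\theta_{-i}$, the realization plan $\rho$ induces the distribution $p(z)\rho(\sigma_i(z))/r_i(z)$. Every sequence is of the form $\sigma_I$ or $\sigma_i(z)$. By backward induction, the values $\rho(\sigma_i(z))$ determine a solution $\rho$, and $\rho$ is nonnegative whenever they are.

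   The distributions that $i$ can induce are thus the nonnegative points of a $d_i$-dimensional affine space. By step 1, that space is $p+V_i(p)$. The vertices of this polytope are the distributions induced by pure strategies, since their distinct supports are incomparable. The vertex for $s_i$ equals $p/r_i$ on $Z(s_i)$ and zero elsewhere.

   Now suppose that $p$ also arises from a behavior profile of $\Gamma'$, and that $V_i(p)=V_i'(p)$ for all $i$. Then the families $\{Z(s_i)\}$ and $\{Z(t_i)\}$ coincide, and $r_i=r_i'$. Since $p=c\prod_ir_i=c'\prod_ir_i'$, also $c=c'$. The forms are strategically equivalent.

3. *Counting dimensions.* There are countably many trees with information partitions, so fix one for $\Gamma'$. Its remaining parameters $\eta$ are $w'$, $\lambda'$ and Nature's probabilities. They range over an open set of dimension $e\le n|Z|+n+|Z|-1<J$.

   Suppose that $\Gamma'$ is inequivalent to $\Gamma$ but shares a logit distribution $p$ with it at $u^\ell$. By step 2, there are two cases. In the first, some equation (5) of $\Gamma'$ has a left side independent of the $d$ equations of $\Gamma$. Writing $p=m_\theta$, we obtain $d+1$ independent linear equations in $u^\ell$. Their coefficients are smooth in $\eta$ and the $d$ coordinates of $\theta$. In the second case the roles are reversed. We obtain $d'+1$ independent equations, smooth in $\eta$ and the $d'$ coordinates of $\theta'$.

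   Fix the case and the extra equation for each $\ell$; there are finitely many choices. Independence is an open condition. The solutions, consisting of $\eta$, the $J$ behavior profiles and the $J$ bonuses, therefore form a smooth manifold of dimension

   $$e+J(n|Z|-1)<Jn|Z|.$$

   Its projection onto $(u^1,\dots,u^J)$ has measure zero. A countable union of these projections contains all exceptional lists. ∎

### A.5 Proposition 3

Necessity is Lemma 4. The assertion about $\varepsilon$ follows by the compactness argument of A.3.

For sufficiency, suppose that the forms agree to order two. If $n=1$ they are strategically equivalent, so let $n\ge2$. Fix $u$. By Lemma 2, we can form the finite game on the tree of $\Gamma$ in which each player chooses a plan from $S_i\cup S_i'$. Let $\nu$ be a Nash equilibrium of this enlarged game. We show that its empirical distribution lies in both $CC_\Gamma(u)$ and $CC_{\Gamma'}(u)$.

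Fix a pure profile $r$ of the enlarged game. For each player $k$, put

$$U_k=\bigcup_{i\ne k}Z(r_{-i}).$$

Any two outcomes of $U_k$ lie in $Z(r_{-C})$ for some $C$ with $|C|\le2$ and $k\notin C$. By Lemma 3, this set belongs to $\mathcal F_C=\mathcal F_C'$. So $k$ is not in their conflict set in either form.

By Lemma 1(i), there is $s_k\in S_k$ with $U_k\subseteq Z(s_k)$. The resulting profile $s=s(r)$ satisfies $Z(r_{-i})\subseteq Z(s_{-i})$. Both sets belong to $\mathcal F_{\{i\}}$, so

$$Z(s_{-i})=Z(r_{-i})\qquad\text{for every } i.$$

Intersecting over $i$ gives $Z(s)=Z(r)$. By (1), the profiles $s$ and $r$ induce the same distribution. They also do so after any unilateral deviation to a strategy in $S_i$.

All such deviations are available in the enlarged game, where none is profitable against $\nu$. The image of $\nu$ under $r\mapsto s(r)$ is therefore a coarse correlated equilibrium of $\Gamma$ with distribution $m_\nu$. Choosing instead $t_k\in S_k'$ with $U_k\subseteq Z(t_k)$ gives one for $\Gamma'$. ∎

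### A.6 Proposition 4

A player $k\notin\{i,j\}$ *obeys* by choosing $a_k$. She receives $1$ if she obeys and $0$ otherwise. Say that $j$ is *correct* if the two players choose $(a_i,a_j)$, or if $i$ chooses $a_i'$ and $j$ chooses anything other than $a_j$. This is the event in the proposition. Player $j$ receives $1$ if she is correct and $0$ otherwise.

Player $i$ receives $-1$ if she chooses outside $\{a_i,a_i'\}$. Otherwise she receives $1$ if $j$ is incorrect or someone disobeys, and $0$ if neither happens. In every coarse correlated equilibrium, the players outside $\{i,j\}$ obey with probability one.

Suppose that $a\not\sim_ja'$. Then $i$ moves before $j$, and $j$ has a strategy that is correct whenever her other predecessors obey and $i$ chooses in $\{a_i,a_i'\}$. In equilibrium, $j$ must therefore be correct whenever $i$ chooses in this pair. So $i$ never earns a positive payoff. Since she can secure $0$, she always chooses in the pair. The event has probability one.

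Suppose that $a\sim_ja'$. Fix pure strategies for the opponents of $i$, and compare the plays that follow her constant strategies $a_i$ and $a_i'$. Either someone disobeys in one of them, or $j$ takes the same action in both. In either case, one of the two plays gives $i$ the payoff $1$. Choosing between them uniformly secures $1/2$. In equilibrium, $j$ is therefore incorrect with probability at least $1/2$. ∎

### A.7 Proposition 5

*Upper bound.* In a simple form, $j\in K(a,a')$ exactly when $a\sim_ja'$ and $a_j\ne a_j'$. By Lemma 1(iii), it suffices to learn the relations $\sim_j$.

First apply Proposition 4 to each $j$ and each pair in $A_{-j}$ that differs in one coordinate. Since $|A_i|\le|A|/2^{n-1}$, the number of experiments is at most

$$\frac{n|A|}{4}\sum_i|A_i|\le\frac{n^2}{2^{n+1}}|A|^2\le\frac9{16}|A|^2 .$$

These reveal all arrows. The information set of $j$ depends only on the coordinates $i$ with $i\to j$, since the others can be changed one at a time without affecting it. Any order compatible with the arrows thus gives a strategically equivalent form. Fix such an order and treat it as the true one.

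Now proceed through the players in that order. Suppose that the form among the predecessors of $j$ is known. Let $h\neq h'$ be two of its outcomes, with conflict set $C$. This set contains the first player at whom they differ. One experiment decides whether $j$ distinguishes them.

- If $C=\{i\}$, each other predecessor has a known strategy consistent with both histories. Use the experiment of A.6 with the actions $h_i,h_i'$, where obeying now means following that strategy. Later players receive $0$ and never count as disobeying. The argument is unchanged.
- If $|C|\ge2$, give the predecessors the payoffs of Lemma 6, independently of later moves. They then play a Nash equilibrium of their own form, so both histories occur. Pay $j$ for taking one specified action after $h$ and another after $h'$. If she distinguishes the histories, she never errs. Otherwise she errs with positive probability in every equilibrium, and hence in every mixture of equilibria.

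The second phase takes at most $\frac12|A|^2(\frac14+\frac1{16}+\cdots)=|A|^2/6$ experiments. The total is less than $|A|^2$.

*Lower bound.* Let $\Gamma_0$ be the binary perfect-information form with order $1,\dots,n$. For distinct $h,h'\in\{0,1\}^{n-1}$, let $\Gamma_{hh'}$ differ from it only in that the last player confuses $h$ and $h'$. None of these forms is strategically equivalent to $\Gamma_0$.

Answer each experiment with the outcome of a pure backward-induction equilibrium $s$ of $\Gamma_0$. At most $n$ histories of the last player are reached under $s$ and its unilateral deviations. Unless both $h$ and $h'$ are among them, we can change $s_n$ at an unreached one so that it takes the same action at both. The result is a Nash equilibrium of $\Gamma_{hh'}$ with the same outcome.

Each answer therefore excludes at most $\binom n2$ of these forms. Identifying $\Gamma_0$ takes at least

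$$\binom{2^{n-1}}{2}\Big/\binom n2\ \ge\ \frac{|A|^2}{8n^2}$$

experiments. ∎
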